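# A SHARP APPROXIMATION THRESHOLD FOR LARGE-RESIDUAL PIECEWISE AFFINE LEAST SQUARES PROBLEMS WITH SMALL BLOCK-SEPARABLE NONSMOOTH TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac12\|Ax+B\psi(x)-b\|^2$, where $\psi$ is piecewise affine, 1-Lipschitz and separable over blocks of at most $k$ variables, $A$ has full column rank, and $\|B\|\le\theta\sigma_{\min}(A)$ with $0<\theta<1$. The stationary point of the splitting approximation, which freezes the nonsmooth term, has an objective value within the factor $1/(1-\theta^2)$ of the global minimum. For fixed $k$ and $\theta$ we identify the approximation threshold $R_k(\theta)$. A randomized polynomial-time algorithm attains every larger factor, in expectation and up to an arbitrarily small additive error, and every smaller factor is NP-hard. Our main result is that, for fixed $\theta$ and $k\to\infty$,
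$$R_k(\theta)=\frac1{1-\theta^2}-\big(C(\theta)+o(1)\big)\frac{\ln k}{k}$$
with an explicit $C(\theta)>0$. Thus the guarantee of the splitting approximation can be improved for each fixed block size but, unless NP = RP, not by an amount independent of the block size.

## 1. Introduction.

We are concerned with the problem
$$F^*=\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\tfrac12\|f(x)\|^2, \tag{1.1}$$
in which $f:\mathbb R^n\to\mathbb R^m$ is nonsmooth and $F^*$ need not be small.

For nonsmooth equations, Qi [12] writes $f=p+q$, with $p$ smooth and $q$ Lipschitzian and relatively small, and linearizes only $p$. Sun, Sampaio and Yuan [15] apply this decomposition to (1.1). Sheng, Yuan, Cui, Duan and Wang [14] give an adaptive trust region method for large residuals, based on the point-based smooth approximations of Chen and Qi [3]. The basic nonsmooth example is the *splitting approximation* $P_y(x)=p(x)+q(y)$ [14, Proposition 2.2]. With this choice, the convergence theory of [14] is directed at the equation
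$$\nabla p(x)^Tf(x)=0. \tag{1.2}$$

When the residual is large, a minimizer of $F$ need not satisfy (1.2). We ask how good a solution of (1.2) is, and how much better any efficient method can do. We answer these questions for
$$f(x)=Ax+B\psi(x)-b,\qquad \|B\|\le\theta\,\sigma_{\min}(A),\qquad 0<\theta<1, \tag{1.3}$$
where $A$ has full column rank and $\psi$ is 1-Lipschitz. Here (1.2) has a unique solution $\bar x$, and an elementary argument gives $F(\bar x)\le F^*/(1-\theta^2)$. If $\psi$ is known only through local queries, any fixed improvement of this factor needs exponentially many queries.

In practice the nonsmooth terms are explicit, and each involves few variables. In the examples of [14] they are $\max\{0,x_j\}$ and $\min\{0,x_j\}$. We therefore let $\psi$ be piecewise affine and separable over blocks of at most $k$ variables. For fixed $k$ and $\theta$, we prove that the infimum of the factors attainable in randomized polynomial time is a number $R_k(\theta)$, unless NP = RP. We then prove that, for fixed $\theta$ and $k\to\infty$,
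$$R_k(\theta)=\frac1{1-\theta^2}-\big(C(\theta)+o(1)\big)\frac{\ln k}k, \tag{1.4}$$
where
$$C(\theta)=\begin{cases}\dfrac{2\theta^2(1-\theta)}{(1+\theta)(2-\theta^2)}&\text{if }\theta\le\dfrac{\sqrt5-1}2,\\[3mm]\dfrac{2\theta^2}{(1+\theta)^4}&\text{otherwise.}\end{cases} \tag{1.5}$$
The lower bound applies to every polynomial-time method, whatever smoothing, radius rule or second-order information it uses. The algorithm requires the smooth part to be affine.

The best studied case of (1.3) is $\psi(x)=|x|$; see the survey [6]. Mangasarian [8] proves that solvability is NP-hard when no norm condition is imposed. Xie, Qi and Han [16] give error bounds and linearly convergent methods for solvable nonsquare systems under singular value conditions. For smooth systems, Yudin and Gasnikov [17] prove lower bounds for Gauss–Newton type methods, including the case of a positive residual. To our knowledge, the optimal approximation factor for (1.3) has not been determined in the literature.

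Several of our tools are known. Gaussian rounding of semidefinite relaxations is classical; see Nesterov [10]. Relaxations with local distributions, and the conversion of their gaps into hardness results, follow Raghavendra [13]. Our reduction uses the label cover subspace and the decoding argument of Guruswami, Raghavendra, Saket and Wu [5], in the form given by Briët, Regev and Saket [2]. The main new ingredients are a contraction inequality for vector-valued Lipschitz maps (Lemma 5.2) and a construction that matches it (Example 5.1). The inequality uses a truncated second moment argument of the kind used for all-or-nothing phenomena in Gaussian estimation [11].

Section 2 treats the splitting point and defines $R_k(\theta)$. Section 3 gives the algorithm, and Section 4 gives the lower bound. Formula (1.4) is proved in Section 5, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{Var}X=E\|X-EX\|^2$ for a random vector $X$. We also put
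$$\nu=\sqrt{1-\theta^2},\qquad \beta=\nu/\theta^2,\qquad w=\sqrt{2\ln k/k}.$$

## 2. Preliminary.

We begin with the problem class.

**Definition 2.1.** The class $\mathcal P_k(\theta)$ consists of the problems (1.1), (1.3) with rational data in which $x=(x_1,x_2,\dots)$ is divided into blocks of dimension at most $k$ and $\psi(x)=(\psi_1(x_1),\psi_2(x_2),\dots)$. Each $\psi_i$ is a 1-Lipschitz piecewise affine map into a Euclidean space, given by a list of polyhedra and affine maps.

A factor $R$ is *attainable* if a randomized algorithm, given such a problem and $\delta\in(0,1)$, returns $x$ with $EF(x)\le RF^*+\delta$ in time polynomial in the input length and $\log(1/\delta)$.

The next two propositions are elementary and do not use the block structure.

**Proposition 2.1.** *Under (1.3), the equation $A^Tf(x)=0$ has a unique solution $\bar x$. The iteration*
$$x\leftarrow(A^TA)^{-1}A^T(b-B\psi(x)) \tag{2.1}$$
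*converges to it with ratio $\theta$, and $F(\bar x)\le F^*/(1-\theta^2)$.*

*Proof.* The map (2.1) is $\theta$-Lipschitz, and its fixed points are the solutions. For any $x$, let $s=\|A(x-\bar x)\|$. Since $f(\bar x)$ is orthogonal to the range of $A$,
$$\|f(x)\|\ge\sqrt{\|f(\bar x)\|^2+s^2}-\theta s\ge\nu\|f(\bar x)\|.$$
The last step is the Cauchy–Schwarz inequality. □

The following is a standard hiding argument in the manner of [9].

**Proposition 2.2.** *Let $0<\tau<1$. Suppose that a randomized method learns $\psi$ only through at most $q$ queries, each revealing the germ of $\psi$ at one point. Then there is a problem (1.3) in $n$ variables on which its output satisfies*
$$F(x)\ge(\nu+\tau/\beta)^{-2}F^*>0$$
*with probability at least $1-(q+1)e^{-n\tau/2}$.*

*Proof.* For a uniformly random unit vector $u$, take
$$f(x)=(x/\theta,-\beta)+\psi(x),\qquad \psi(x)=\max\{0,1-\tau-\|x-u\|\}\,(-\theta u,\nu).$$
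Then $\|f(u)\|\le\nu\beta+\tau$, while $\|f(x)\|\ge\beta$ wherever $\psi(x)=0$. Also $\bar x=0$, so $F^*>0$.

If $\|x-u\|\le1-\tau$, then $x\neq0$ and $\langle u,x/\|x\|\rangle\ge\sqrt\tau$. For fixed $x$, this has probability at most $e^{-n\tau/2}$ [1, Lemma 2.2]. Apply this bound to the queries and the output of the run in which every answer is zero, and average over $u$. □

**Remark 2.1.** The algorithm of [14] accepts only steps that decrease $F$. With the splitting approximation, it therefore cannot approach $\bar x$ from a point where $F<F(\bar x)$. We compare with $\bar x$ itself and do not use the convergence theorems of [14].

The threshold measures the cost of replacing arbitrary random vectors by scaled Gaussian ones.

**Definition 2.2.** A *test system* for $(k,\theta)$ is a finite list of triples $(\psi_j,\chi_j,\alpha_j)$. Here $\psi_j:\mathbb R^k\to\mathbb R^{d_j}$ is 1-Lipschitz, and $(\chi_j,\alpha_j)$ is a centered, finitely supported random vector in $\mathbb R^k\times\mathbb R^{d_j}$. We require
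$$\sigma\le\theta a,\qquad\text{where}\quad\sigma^2=\sum_jE\|\chi_j\|^2,\quad a^2=\sum_jE\|\alpha_j\|^2.$$
Let $(\hat\chi_j,\hat\alpha_j)$ be centered Gaussian with the same covariance as $(\chi_j,\alpha_j)$. Put
$$Y=\sum_jE\|\psi_j(\chi_j)+\alpha_j\|^2,\qquad N(\rho)=\sum_jE\|\psi_j(\rho\hat\chi_j)+\rho\hat\alpha_j\|^2,\qquad N^*=\min_{\rho\ge0}N(\rho).$$
Then $R_k(\theta)$ is the supremum of $N^*/Y$ over all test systems with $Y>0$.

**Proposition 2.3.**

*(i) Every test system satisfies $\sqrt Y\ge(1-\theta)a$ and $\sqrt{N(\rho)}\ge(1-\theta)\rho a$. If $\sigma=0$, then $N^*\le Y$.*

*(ii) $1\le R_k(\theta)\le R_{k+1}(\theta)$.*

*(iii) $R_k(\theta')\to R_k(\theta)$ as $\theta'\downarrow\theta$.*

*Proof.* A 1-Lipschitz map does not increase variance, so the bounds in (i) follow from the triangle inequality for standard deviations. If $\sigma=0$, then $Y=N(0)+a^2$.

For (ii), a nonzero constant map with $\chi=\alpha=0$ has ratio one, and a dummy coordinate may be added to any system.

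For (iii), take a system for $\theta'$ and multiply each $\alpha_j$ by $\theta'/\theta=1+\eta$. This gives a system for $\theta$. By (i), it changes $\sqrt Y$ and $\sqrt{N(\rho)}$ by factors within $1\pm\eta/(1-\theta')$. Finally, $R_k$ is nondecreasing in $\theta$. □

By (i), the minimum defining $N^*$ exists, and $Y=0$ implies $N^*=0$. Section 5, which is independent of Sections 3 and 4, shows that $R_k(\theta)$ is finite.

Finally, we recall Smooth Label Cover. An instance has a regular graph $(V,\mathcal E)$ and a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[L]$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

**Proposition 2.4** ([5]; see [2, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are integers $L,L'$, and an integer $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$. This holds even when:*

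*(i) for each $v$ and $l\ne l'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$;*

*(ii) every fiber of every $\pi_{ev}$ has at most $t$ elements;*

*(iii) every set of $\epsilon|V|$ vertices contains at least $\epsilon^2|\mathcal E|/2$ edges.*

## 3. New algorithm and its approximation factor.

For each block, let $X_i$ be a finite set of candidate values of $x_i$. The unknowns of our subproblem are probability vectors $p_i$ on $X_i$ and a symmetric matrix $W$ indexed by the coordinates of $(1,x,y)$, where $y$ stands for $\psi(x)$. Let $W_i$ be the principal submatrix belonging to $(1,x_i,y_i)$, and let $T=[-b,\ A,\ B]$. The subproblem is
$$\begin{aligned}\min\quad&\tfrac12\operatorname{tr}(TWT^T)\\ \text{s.t.}\quad&W\succeq0,\qquad W_i=\sum_{z\in X_i}p_i(z)\begin{pmatrix}1\\z\\\psi_i(z)\end{pmatrix}\begin{pmatrix}1\\z\\\psi_i(z)\end{pmatrix}^{T}\quad\text{for all }i.\end{aligned} \tag{3.1}$$
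Its optimal value is at most the minimum of $F$ on $\prod_iX_i$. Every feasible $W$ has the form
$$W=\begin{pmatrix}1&u^T\\u&uu^T+\Sigma\end{pmatrix},\qquad u=(x^\circ,y^\circ),\quad\Sigma\succeq0. \tag{3.2}$$

**Algorithm 1. Relaxation and Gaussian Line Search**

**Step 0.** Choose $\varepsilon,\delta>0$. Use (2.1) to find $x^0$ with $F(x^0)\le2F(\bar x)+\delta/2$. If $F(x^0)\le\delta$, return $x^0$.

**Step 1.** Let $X_i$ be a rational cubic grid covering the ball with center $x^0_i$ and radius $2\|f(x^0)\|/((1-\theta)\sigma_{\min}(A))$. Take its mesh between $h/2$ and $h$, where $h=\varepsilon\|f(x^0)\|/(\sqrt n\|A\|)$.

**Step 2.** Find a feasible point of (3.1) whose value is within $\varepsilon F(x^0)$ of the optimum.

**Step 3.** Draw a centered Gaussian vector $(\xi,\eta)$ with the covariance $\Sigma$ of (3.2).

**Step 4.** Return a minimizer of $F$ on the line $x^\circ+\mathbb R\xi$.

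**Lemma 3.1.** *If a feasible point of (3.1) has value $S$, then some deterministic $\rho\ge0$ satisfies*
$$EF(x^\circ+\rho\xi)\le R_k(\theta)S.$$

*Proof.* Scale $f$ so that $\sigma_{\min}(A)=1/\theta$ and $\|B\|\le1$. Put $B'=(I-B^TB)^{1/2}$ and
$$U=\begin{pmatrix}B\\B'\end{pmatrix},\qquad c=\begin{pmatrix}Ax^\circ-b\\-B'y^\circ\end{pmatrix},\qquad\gamma=\begin{pmatrix}A\xi\\-B'\eta\end{pmatrix}.$$
Then $U^TU=I$, and
$$2F(x^\circ+\rho\xi)\le\|U\psi(x^\circ+\rho\xi)+c+\rho\gamma\|^2,\qquad 2S=E\|U(y^\circ+\eta)+c+\gamma\|^2. \tag{3.3}$$

We build a test system, padding smaller blocks with dummy coordinates. For block $i$, draw $z_i$ from $p_i$ and set
$$\chi_i=z_i-x_i^\circ,\qquad\tilde\psi_i(z)=\psi_i(x_i^\circ+z)+(U^Tc)_i.$$
By (3.1), the centered vector $(\chi_i,\psi_i(z_i)-y_i^\circ)$ has the covariance of $(\xi_i,\eta_i)$. Write $(U^T\gamma)_i$ as a linear function of $(\xi_i,\eta_i)$ plus an independent Gaussian remainder. Define $\alpha_i$ as the same linear function of $(\chi_i,\psi_i(z_i)-y_i^\circ)$, plus an independent, centered, finitely supported vector with the covariance of that remainder.

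Add one more triple, with $\chi_0=0$, the constant map $\tilde\psi_0=(I-UU^T)c$, and a centered finitely supported $\alpha_0$ with the covariance of $(I-UU^T)\gamma$. Then
$$a^2=E\|\gamma\|^2\ge\theta^{-2}E\|\xi\|^2=\theta^{-2}\sigma^2,$$
so these triples form a test system.

Split the vectors in (3.3) along the range of $U$ and its orthogonal complement. The first relation becomes $2EF(x^\circ+\rho\xi)\le N(\rho)$. The second becomes $2S=Y$, because $Y$ depends only on the first two moments of the pairs $(\psi_i(z_i),\alpha_i)$. Take $\rho$ minimizing $N$. □

**Theorem 3.1.** *For fixed $k$ and $\theta$, every $R>R_k(\theta)$ is attainable on $\mathcal P_k(\theta)$.*

*Proof.* First suppose that the condition number of $A$ is bounded by a constant. If Algorithm 1 passes Step 0, then $F(x^0)\le4F^*/\nu^2$ by Proposition 2.1. We have
$$(1-\theta)\sigma_{\min}(A)\|x-x'\|\le\|f(x)-f(x')\|\le2\|A\|\|x-x'\|.$$
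Hence the balls in Step 1 contain the blocks of a minimizer $x^*$, and some point of $\prod_iX_i$ has residual norm at most $\|f(x^*)\|+\varepsilon\|f(x^0)\|$. Thus $S\le(1+O(\varepsilon))F^*$. Lemma 3.1 gives the required factor for a small fixed $\varepsilon$.

Each grid has $O(n^{k/2})$ points. The feasible set of (3.1) is explicitly bounded. Independent uniform distributions on the $X_i$ give a rational feasible matrix $W^0$. Each null vector of $W^0$ is a sum of affine relations valid on single blocks, so it is a null vector of every feasible $W$. After restriction to the range of $W^0$, we therefore have a strictly feasible point, and the ellipsoid method [4] performs Step 2 in polynomial time. Step 4 minimizes a piecewise quadratic function of one variable with polynomially many pieces. Carrying out (2.1) and Step 3 to polynomially many bits costs at most the additive tolerance.

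For general $A$, choose a rational $M$ with $\sigma_{\min}(A)\le\varepsilon M\le2\sigma_{\min}(A)$. Let $\Pi$ be the orthogonal projector onto the complement of the range of $x\mapsto(Ax,Mx)$, and put $\tilde f(z)=\Pi(B\psi(z)-b,-Mz)$. Then
$$\|\tilde f(z)\|^2=\min_x\big\{\|Ax+B\psi(z)-b\|^2+M^2\|x-z\|^2\big\}\le\|f(z)\|^2.$$
Since $\|B\|\le\varepsilon M$, the minimizing $x$ satisfies $\|f(x)\|^2\le(1+\varepsilon^2)\|\tilde f(z)\|^2$.

The singular values of the linear part of $\tilde f$ lie between $\sigma_{\min}(A)/\sqrt{1+\varepsilon^2}$ and $M$. So $\tilde f$ belongs to $\mathcal P_k(\theta\sqrt{1+\varepsilon^2})$ and has condition number $O(1/\varepsilon)$. Apply the first part to $\tilde f$ and use Proposition 2.3(iii). □

## 4. Lower bound.

We now turn test systems into hard problems. The first lemma makes their data rational.

**Lemma 4.1.** *Let $1\le R<R_k(\theta)$. There is a test system with $N^*>RY$ and $\sigma>0$ whose maps are rational and piecewise affine, and whose vectors $(\chi_j,\alpha_j)$ are rational-valued functions on one finite set $\Omega$ with the uniform distribution.*

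*Proof.* Take any system with $N^*>RY$. Proposition 2.3(i) gives $\sigma>0$. Enlarge the $\alpha_j$ slightly so that $\sigma<\theta a$. Approximate all probabilities and values by rationals, and recenter. A common denominator of the probabilities provides $\Omega$.

Next, mollify $(1-\eta)\psi_j$ for small $\eta>0$. Interpolate the result on a fine standard triangulation of a large rational cube, with nodal values rounded to rationals. If the mesh and the rounding are fine enough, the interpolant is 1-Lipschitz. Compose it with the projection onto the cube. Such maps approximate $\psi_j$ locally uniformly.

Under these approximations $Y$ converges, and $N(\rho)$ converges uniformly for bounded $\rho$. By Proposition 2.3(i), only bounded $\rho$ matter. Hence $N^*>RY$ is preserved. □

Fix this system. For $c\in\mathbb R^L$ and independent uniform $\omega_1,\dots,\omega_L\in\Omega$, define
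$$\Phi(c)=\sum_jE\Big\|\psi_j\Big(\sum_lc_l\chi_j(\omega_l)\Big)+\sum_lc_l\alpha_j(\omega_l)\Big\|^2.$$
At every coordinate unit vector, $\Phi$ equals $Y$.

**Lemma 4.2.** *For each $\eta>0$ there are $D,\tau>0$, independent of $L$, such that $\Phi(c)<N^*-\eta$ implies $\|c\|\le D$ and $\|c\|_\infty\ge\tau$.*

*Proof.* As in Proposition 2.3(i), $\sqrt{\Phi(c)}\ge(1-\theta)a\|c\|$. This gives $D$.

If no $\tau$ exists, there is a sequence of vectors $c$ with $\Phi(c)<N^*-\eta$, $\|c\|_\infty\to0$ and $\|c\|\to\rho$. By the Lindeberg central limit theorem, $\sum_lc_l(\chi_j,\alpha_j)(\omega_l)$ converges in law to $\rho(\hat\chi_j,\hat\alpha_j)$. Its fourth moments are bounded. Hence $\Phi(c)\to N(\rho)\ge N^*$, a contradiction. □

**Theorem 4.1.** *Fix $k$, $\theta$ and $1\le R<R_k(\theta)$. Given a problem in $\mathcal P_k(\theta)$ and a rational $F_0>0$, it is NP-hard to distinguish $F^*\le F_0$ from $F^*>RF_0$. Consequently, no factor below $R_k(\theta)$ is attainable unless NP = RP.*

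*Proof.* Choose $\eta>0$ and an integer $M\ge1/\theta$ such that
$$N^*-2\eta>(1+M^{-2})RY. \tag{4.1}$$
Take $D,\tau$ from Lemma 4.2, and put $\epsilon=\eta/N^*$. Apply Proposition 2.4 with
$$\zeta=\frac{\epsilon^2}4\Big(\frac\tau{2D}\Big)^4,\qquad t=t(\zeta),\qquad\gamma=\frac{\epsilon^2}4\Big(\frac\tau{4tD}\Big)^4.$$

*Construction.* Let $\mathcal S$ be the subspace of all $c=(c_v)_{v\in V}$, $c_v\in\mathbb R^L$, with
$$\sum_{l\in\pi_{eu}^{-1}(i)}c_{u,l}=\sum_{l\in\pi_{ev}^{-1}(i)}c_{v,l}\qquad(e=uv\in\mathcal E,\ i\in[L']). \tag{4.2}$$
The vector $x$ has one block in $\mathbb R^k$ for each triple $(v,j,\omega)$ with $\omega\in\Omega^L$, and $\psi$ applies $\psi_j$ to this block. Define
$$(T_\chi c)_{v,j,\omega}=\sum_lc_{v,l}\chi_j(\omega_l),\qquad(T_\alpha c)_{v,j,\omega}=\sum_lc_{v,l}\alpha_j(\omega_l).$$
Then $\|T_\chi c\|^2=|\Omega|^L\sigma^2\|c\|^2$ and $\|T_\alpha c\|^2=|\Omega|^La^2\|c\|^2$.

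Let $\Pi$ be the orthogonal projector onto $T_\chi\mathcal S$, and define the linear map $x\mapsto c(x)\in\mathcal S$ by $T_\chi c(x)=\Pi x$. Set
$$f(x)=\begin{pmatrix}T_\alpha c(x)+\psi(x)\\M(I-\Pi)x\end{pmatrix},\qquad F_0=\tfrac12|\Omega|^L|V|Y.$$
Here $\|B\|=1$ and
$$\|Ax\|^2=(a/\sigma)^2\|\Pi x\|^2+M^2\|(I-\Pi)x\|^2\ge\theta^{-2}\|x\|^2.$$
The data are rational and computable in polynomial time, since the test system and $L$ are fixed. Moreover,
$$2F(T_\chi c)=|\Omega|^L\sum_v\Phi(c_v)\quad(c\in\mathcal S),\qquad F(\Pi x)\le(1+M^{-2})F(x). \tag{4.3}$$
The second relation follows from $\|\psi(x)-\psi(\Pi x)\|\le\|(I-\Pi)x\|$ and the Cauchy–Schwarz inequality.

*Completeness.* If $\ell$ satisfies all edges, then the coordinate vectors $c_v=e_{\ell(v)}$ satisfy (4.2). Hence $F^*\le F_0$.

*Soundness.* Suppose that $F^*\le RF_0$. By (4.1) and (4.3), some $c\in\mathcal S$ has $\sum_v\Phi(c_v)\le(N^*-2\eta)|V|$. Therefore $V_0=\{v:\Phi(c_v)<N^*-\eta\}$ has at least $\epsilon|V|$ elements.

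We decode as in [2]. For $v\in V_0$, let
$$I_v=\{l:|c_{v,l}|\ge\tau/(4t)\},\qquad H_v=\{l:|c_{v,l}|\ge\tau/2\}.$$
Lemma 4.2 gives $|I_v|\le(4tD/\tau)^2$ and $1\le|H_v|\le(2D/\tau)^2$. Call an edge $e=uv$ inside $V_0$ *good* if $\pi_{eu}$ is injective on $I_u$ and $\pi_{ev}$ is injective on $I_v$. By Proposition 2.4(i) and (iii), the number of good edges is at least
$$\big(\epsilon^2/2-\gamma(4tD/\tau)^4\big)|\mathcal E|=\epsilon^2|\mathcal E|/4.$$

For a good edge, choose $l$ with $|c_{u,l}|\ge\tau$, and put $i=\pi_{eu}(l)$. The left side of (4.2) has absolute value at least $3\tau/4$. On the right side, the labels outside $I_v$ contribute at most $\tau/4$, and at most one label lies in $I_v$. Thus $\pi_{ev}^{-1}(i)$ meets $H_v$.

Label each $v\in V_0$ independently and uniformly from $H_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $(\tau/(2D))^4$. So some labeling satisfies at least a fraction $\zeta$ of the edges. This proves NP-hardness.

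Finally, suppose that some $R'<R_k(\theta)$ is attainable, and take $R$ between $R'$ and $R_k(\theta)$. For small $\delta$, Markov's inequality shows that when $F^*\le F_0$, the algorithm finds $x$ with $F(x)\le RF_0$ with probability bounded away from zero. Repetition gives NP = RP. □

## 5. The threshold for large blocks.

In this section $\theta$ is fixed, $k\to\infty$, and
$$M=\ln k,\qquad t=\sqrt{2M}-2M^{1/4}.$$
We also define
$$K=\max_{0\le z\le1}\{1-z^2+(1+\theta z)^2\}. \tag{5.1}$$
The maximum is attained at $z_\theta=\min\{1,\theta/\nu^2\}$. Substitution shows that (1.5) is the same as
$$C(\theta)=\frac{2\theta^2}{(1+\theta)^2K}. \tag{5.2}$$

The idea of the upper bound is that Gaussian noise of relative size $\rho$ conceals a step of relative size $\rho w$ toward the unknown solution. The noise then has the benefit of that step, at a cost of order $\rho^2$. The first lemma makes the concealment precise.

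**Lemma 5.1.** *The following holds for all large $k$. Let $(v,X)$ be a finitely supported pair of random vectors, and let $(v',X')$ be an independent copy. Suppose that*
$$\|v\|\le t,\qquad E\langle v,v'\rangle^2\le M^{11}/k,\qquad EX=0,\qquad E\|X\|^2\le1.$$
*If $g$ is an independent standard Gaussian vector and $H$ is measurable with $\|H\|\le1$, then*
$$|E\langle X,H(g+v)\rangle|\le M^{-3}.$$

*Proof.* Put $s=M^{1/4}$, $q=e^{-s^2/2}$ and $\Lambda=e^{(t+s)^2/2}$. For large $k$, we have $\Lambda\le ke^{-s^2}$. Define the likelihood ratio and its truncation by
$$L_v(g)=e^{\langle v,g\rangle-\|v\|^2/2},\qquad\tilde L_v=L_v\mathbf 1\{L_v\le\Lambda\}.$$
For fixed $v$, a change of measure gives
$$E_g(L_v-\tilde L_v)=\Pr\{\langle v,g\rangle+\|v\|^2/2>\ln\Lambda\}\le\Pr\{\langle v,g\rangle>st\}\le q.$$

Let $\mathcal K=E_g\tilde L_v\tilde L_{v'}$. Then $\mathcal K\le\min\{\Lambda,e^{\langle v,v'\rangle}\}$, so
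$$(\mathcal K-1)_+\le2|\langle v,v'\rangle|+\Lambda\langle v,v'\rangle^2.$$
Also $E\mathcal K=E_g(E_v\tilde L_v)^2\ge1-2q$. Therefore
$$E|\mathcal K-1|=2E(\mathcal K-1)_++1-E\mathcal K\le4(M^{11}/k)^{1/2}+2M^{11}e^{-s^2}+2q=:q_1.$$

First suppose that $\|X\|\le1$. Since $E\langle X,X'\rangle=0$,
$$\begin{aligned}|E\langle X,H(g+v)\rangle|&\le q+E_g\big\|E_{v,X}[X\tilde L_v]\big\|\\&\le q+\big(E\langle X,X'\rangle(\mathcal K-1)\big)^{1/2}\le q+\sqrt{q_1}=:q_2.\end{aligned}$$

In general, let $X_1$ be $X\mathbf 1\{\|X\|\le q_2^{-1/2}\}$ minus its mean. Then $\|X_1\|\le2q_2^{-1/2}$ and $E\|X-X_1\|\le2q_2^{1/2}$. This gives the bound $4q_2^{1/2}$, which decays faster than every power of $M$. □

**Lemma 5.2.** *There is a sequence $\epsilon_k\to0$ with the following property. Let $\chi\in\mathbb R^k$ be centered and finitely supported, with covariance $\Sigma$ and $E\|\chi\|^2=1$. Let $0<\rho\le w$, and let $Z$ be an independent centered Gaussian vector with covariance $\rho^2\Sigma$. Then every 1-Lipschitz map $\psi$ from $\mathbb R^k$ to a Euclidean space satisfies*
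$$E\|\psi(\chi)-\psi(Z)\|^2\le1+\rho^2-2\rho w(1-\kappa-\epsilon_k),\qquad\kappa=\sqrt{\operatorname{Var}\psi(\chi)}. \tag{5.3}$$

*Proof.* All $o(1)$ terms below depend only on $k$. By restricting to the range of $\Sigma$, we may assume that $\Sigma$ is invertible, in dimension at most $k$. By mollification and translation, we may assume that $\psi$ is smooth and $\psi(0)=0$. Put
$$y=\psi(\chi),\qquad u=\|Ey\|,\qquad\Gamma_0=E\|\chi-Z\|^2-E\|y-\psi(Z)\|^2\ge0.$$
We must show that $\Gamma_0\ge2\rho w(1-\kappa-o(1))$.

Expanding the squares gives $\Gamma_0\ge1-E\|y\|^2-2\rho$. If $E\|y\|^2\le1-4\rho$, we are done. Otherwise $\kappa\ge\sqrt{1-u^2}-2\sqrt\rho$, and it suffices to prove
$$\Gamma_0\ge2\rho w\big(1-\sqrt{1-u^2}-o(1)\big). \tag{5.4}$$
This is trivial if $u\le1/M$, so assume that $u>1/M$. Write
$$y=\gamma e+y^\perp,\qquad e=Ey/u,\qquad y^\perp\perp e.$$
Then $E\gamma=u$, $Ey^\perp=0$ and $\gamma^2+\|y^\perp\|^2\le\|\chi\|^2$.

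*The concealed step.* Define
$$r=\max\Big\{\frac{\|\Sigma^{-1/2}\chi\|}{\sqrt k},\frac1M\Big\},\qquad h_1=\frac\chi r\,\mathbf 1\{\|\chi\|\le M\},\qquad c=\frac{E[\gamma h_1]}u,\qquad h=h_1-c.$$
These satisfy
$$Er\le1+1/M,\qquad E[\gamma h]=0,\qquad\|h_1\|,\|c\|\le M^2,\qquad\|\Sigma^{-1/2}h_1\|\le\sqrt k.$$
The coordinates of $\Sigma^{-1/2}\chi$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\Sigma^{-1/2}c\|\le M^2$.

Let $s_0=\rho t/(\sqrt k+M^2)=(1-o(1))\rho w$. For $0\le s\le s_0$, write
$$Z_s=Z+sh=\rho\Sigma^{1/2}(g+v),\qquad v=(s/\rho)\Sigma^{-1/2}h,$$
where $g$ is standard Gaussian and independent of $\chi$. Then $\|v\|\le t$ and
$$Evv^T\preceq\frac{2t^2}k(M^2+M^4)I\preceq\frac{8M^5}kI.$$
Hence $E\langle v,v'\rangle^2\le64M^{10}/k$, and Lemma 5.1 applies for large $k$.

*The derivative along the step.* Since $\psi$ is 1-Lipschitz,
$$\Gamma(s)=E\|\chi-Z_s\|^2-E\|y-\psi(Z_s)\|^2\ge0.$$
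Let $J$ be the Jacobian of $\psi$ at $Z_s$, so that $\|J\|\le1$. We have $E\chi=0$, $\|\psi(Z_s)\|\le\|Z_s\|$ and $E[\|Z_s\|\|h\|]=o(1)$. Therefore
$$\tfrac12\Gamma'(s)=-E\langle\chi,h_1\rangle+E\langle y^\perp,Jh_1\rangle+E\langle\gamma h,J^Te\rangle-E\langle y^\perp,Jc\rangle+o(1).$$
The vectors $\gamma h$ and $y^\perp$ are centered, and $J$ is a function of $g+v$. By Lemma 5.1, the third and fourth terms together have absolute value at most $3M^2\cdot M^{-3}$.

Put $\bar\gamma=|\gamma|\mathbf 1\{\|\chi\|\le M\}$. Using $\|y^\perp\|^2\le\|\chi\|^2-\gamma^2$, we obtain
$$-\tfrac12\Gamma'(s)\ge E\bigg[\frac{\|\chi\|^2}r\bigg(1-\sqrt{1-\frac{\bar\gamma^2}{\|\chi\|^2}}\bigg)\bigg]-o(1). \tag{5.5}$$
Here and below, the integrands are taken to be zero where $\chi=0$.

*Estimating the gain.* On $[0,1]$ we have $1-\sqrt{1-x^2}=\sum_{j\ge1}b_jx^{2j}$ with all $b_j>0$. Hölder's inequality with $2j$ factors gives
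$$(E\bar\gamma)^{2j}\le E\Big[\frac{\bar\gamma^{2j}}{r\|\chi\|^{2j-2}}\Big]\,(Er)\,(E\|\chi\|)^{2j-2}.$$
Now $E\|\chi\|\le1$ and $E\bar\gamma\ge u-1/M$. So the expectation in (5.5) is at least
$$\frac{1-\sqrt{1-(u-1/M)^2}}{1+1/M}=1-\sqrt{1-u^2}-o(1).$$
Integrate (5.5) over $[0,s_0]$ and use $\Gamma(s_0)\ge0$. This proves (5.4). □

The following example matches this bound.

**Example 5.1.** Fix $0<\eta<1$, and put $\tau=\eta w^2$ and $z=(1-\eta)z_\theta$. Let $\lambda$ be the continuous odd function with slope $-z$ on $[0,\tau]$ and slope $1-\eta$ on $[\tau,\infty)$. It acts on vectors coordinatewise. For $x\in\mathbb R^k$, define
$$Q(x)=\|x\|^2-\|\lambda(x)\|^2,$$
$$\phi(x)=\frac1\nu\Big((1-\theta+3\eta)w\|x\|+3\tau-\frac{1-\eta}2\min\{Q(x),w\}\Big),$$
and $\psi_0(x)=(\lambda(x),\phi(x))\in\mathbb R^{k+1}$. Let $\mathcal C$ be the cone $\{x:\|x\|_\infty\le(1+\eta)w\|x\|\}$.

Take a 1-Lipschitz map $\psi:\mathbb R^k\to\mathbb R^{k+1}$ with
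$$\psi=\psi_0\ \text{ on }\mathcal C,\qquad\psi(\pm e_l)=(\pm\theta e_l,\nu)\quad(1\le l\le k). \tag{5.6}$$
The test system has one triple. Its map is $\psi-(0,\beta)$, the vector $\chi$ is uniform on $\{\pm e_l\}$, and $\alpha=(-\chi/\theta,0)$.

**Lemma 5.3.** *For large $k$, a map satisfying (5.6) exists. The resulting systems give*
$$R_k(\theta)\ge\nu^{-2}-\tfrac12C(\theta)w^2-o(w^2).$$

*Proof.* Until the last sentence, $\eta$ is fixed and the asymptotic terms may depend on it.

*Existence.* The map $\lambda$ is $(1-\eta)$-Lipschitz, so $\eta\|x\|^2\le Q(x)\le\|x\|^2$. Almost everywhere on $\{Q\le w\}$ we have $\|\nabla Q\|\le4\|x\|\le4\sqrt{w/\eta}$. Thus $\phi$ has Lipschitz constant $o(1)$, and $\psi_0$ is 1-Lipschitz for large $k$. The values prescribed at the points $\pm e_l$ are $\theta$-Lipschitz among themselves.

It remains to compare $\pm e_l$ with $x\in\mathcal C$. Since $|\lambda(s)-(1-\eta)s|\le2\tau$,
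$$|x_l-\theta\lambda(x_l)|\le(1-\theta+3\eta)w\|x\|+2\tau.$$
Consequently,
$$\begin{aligned}\|{\pm e_l}-x\|^2-\|(\pm\theta e_l,\nu)-\psi_0(x)\|^2&=Q\mp2(x_l-\theta\lambda(x_l))+2\nu\phi-\phi^2\\&\ge\eta Q+2\tau-\phi^2.\end{aligned}$$
This is nonnegative for large $k$, because $\phi^2=O(w^2\|x\|^2+\tau^2+wQ)=o(Q+\tau)$ uniformly in $x$.

By Kirszbraun's theorem [7], a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. Hence $\psi$ exists.

*The value of $Y$.* We have $\sigma=1$, $a=1/\theta$ and
$$Y=(\theta^{-1}-\theta)^2+(\beta-\nu)^2=\nu^4/\theta^4=\nu^2\beta^2. \tag{5.7}$$

*The value of $N(\rho)$.* Let $G$ be centered Gaussian with covariance $I/k$. For a standard normal variable $g$ and $s\ge0$, a shift of the integration variable gives
$$E(|g|-s)_+^2\le e^{-s^2/2}. \tag{5.8}$$
Clip the coordinates of $G$ to $[-w,w]$, obtaining $G'$. Then $E\|G-G'\|^2\le1/k$ by (5.8), and $E(\|G\|-1)^2\le2/k$. So, except with probability $O(1/k)$, we have $\|G'\|\ge1/(1+\eta)$ and hence $G'\in\mathcal C$. In the exceptional case, $\operatorname{dist}(G',\mathcal C)\le1$. Therefore
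$$E\operatorname{dist}(G,\mathcal C)^2=O(1/k).$$

Since $\|\psi(x)-\psi_0(x)\|\le2\operatorname{dist}(x,\mathcal C)$, replacing $\psi$ by $\psi_0$ changes $N(\rho)$ by $O(\rho(1+\rho)k^{-1/2})$. Using $(\beta-\phi)^2\ge\beta^2-2\beta\phi$, we find that for all $\rho\ge0$,
$$\begin{aligned}\theta^2(N(\rho)-\beta^2)\ge{}&E\|\rho G-\theta\lambda(\rho G)\|^2+(1-\eta)E\min\{Q(\rho G),w\}\\&-2(1-\theta+3\eta)w\rho-6\eta w^2-O(\rho(1+\rho)k^{-1/2}).\end{aligned} \tag{5.9}$$
The first term on the right is at least $(1-\theta)^2\rho^2$, and $k^{-1/2}=o(w)$. Hence, for large $k$, we have $N(\rho)\ge\beta^2$ whenever $\rho\ge30w/(1-\theta)^2$.

For smaller $\rho>0$, (5.8) gives
$$E\|\lambda(\rho G)+z\rho G\|^2\le4\rho^2e^{-k\tau^2/(2\rho^2)}=o(w^2)$$
uniformly. Also $E(Q(\rho G)-w)_+\le E\|\rho G\|^4/w=o(w^2)$. The two expectations in (5.9) are therefore $(1+\theta z)^2\rho^2$ and $(1-z^2)\rho^2$, up to $o(w^2)$. With a constant $c_\theta$ depending only on $\theta$, it follows that
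$$\begin{aligned}\theta^2(N(\rho)-\beta^2)&\ge K\rho^2-2(1-\theta)w\rho-c_\theta\eta w^2-o(w^2)\\&\ge-\Big(\frac{(1-\theta)^2}K+c_\theta\eta+o(1)\Big)w^2.\end{aligned}$$
Divide by $\theta^2Y$, use (5.7) and (5.2), and let $\eta\downarrow0$ after $k\to\infty$. □

**Theorem 5.1.** *For every fixed $\theta\in(0,1)$, formula (1.4) holds as $k\to\infty$, with $C(\theta)$ given by (1.5).*

*Proof.* Lemma 5.3 gives the lower bound. For the upper bound, set $\rho=(1-\theta)w/K$. By Proposition 2.3(i), we need only consider systems with $\sigma>0$. After rescaling, we may assume that $\sigma=1$ and $a\ge1/\theta$. Define nonnegative numbers $\mu,\Delta,\kappa,z$ by
$$\mu^2=\sum_j\|E\psi_j(\chi_j)\|^2,\qquad\Delta^2=\sum_j\|E\psi_j(\chi_j)-E\psi_j(\rho\hat\chi_j)\|^2,$$
$$\kappa^2=\sum_j\operatorname{Var}\psi_j(\chi_j),\qquad\rho^2z^2=\sum_j\operatorname{Var}\psi_j(\rho\hat\chi_j).$$
Then $\kappa,z\le1$.

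Apply Lemma 5.2, suitably rescaled, to each triple with $\chi_j\not\equiv0$. Add the results, using $\sum_j(E\|\chi_j\|^2\operatorname{Var}\psi_j(\chi_j))^{1/2}\le\kappa$. This gives
$$\Delta^2+\kappa^2-1\le\rho^2(1-z^2)-2\rho w(1-\kappa)+o(w^2), \tag{5.10}$$
uniformly over test systems.

Separating means from variances gives $Y\ge\mu^2+(a-\kappa)^2$ and $N(\rho)\le(\mu+\Delta)^2+\rho^2(a+z)^2$. Hence
$$\frac{N^*}Y\le\frac{(\mu+\Delta)^2}{\mu^2+(a-\kappa)^2}+\frac{\rho^2(a+z)^2}{\mu^2+(a-\kappa)^2}. \tag{5.11}$$
The last term is $O(w^2)$, because $a-\kappa\ge(1-\theta)a$. By the Cauchy–Schwarz inequality, the first term is at most
$$1+\frac{\Delta^2}{(a-\kappa)^2}=\frac{a^2}{a^2-1}-\frac{(1-a\kappa)^2}{(a^2-1)(a-\kappa)^2}+\frac{\Delta^2+\kappa^2-1}{(a-\kappa)^2}. \tag{5.12}$$
Since $a^2/(a^2-1)\le\nu^{-2}$, we obtain $R_k(\theta)\le\nu^{-2}+O(w^2)$.

Now choose, for each large $k$, a system with $N^*/Y\ge R_k(\theta)-w^3$. By Lemma 5.3 these ratios tend to $\nu^{-2}$. Then (5.10)–(5.12) force
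$$a\to1/\theta,\qquad\kappa\to\theta,\qquad\Delta\to\nu.$$
The numbers $\mu$ are bounded, since otherwise the right side of (5.11) would tend to one along a subsequence. Equality must hold in the limit in the Cauchy–Schwarz step, so $\mu\to\nu^3/\theta^2$. Thus
$$(a-\kappa)^2\to\nu^4/\theta^2,\qquad\mu^2+(a-\kappa)^2\to\nu^4/\theta^4.$$
Insert (5.10) into (5.12), and use these limits in the terms of order $w^2$. We get
$$\begin{aligned}R_k(\theta)&\le\frac1{\nu^2}+\frac{\theta^2}{\nu^4}\Big(\rho^2\big(1-z^2+(1+\theta z)^2\big)-2(1-\theta)\rho w\Big)+o(w^2)\\&\le\frac1{\nu^2}-\frac{\theta^2w^2}{(1+\theta)^2K}+o(w^2).\end{aligned}$$
Together with (5.2) and $w^2=2\ln k/k$, this proves (1.4). □

**Corollary 5.1.** *Fix $\theta\in(0,1)$. For each $k$, some factor below $1/(1-\theta^2)$ is attainable on $\mathcal P_k(\theta)$. For each $R<1/(1-\theta^2)$, there is a $k$ such that $R$ is not attainable on $\mathcal P_k(\theta)$ unless NP = RP.*

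*Proof.* By Theorem 5.1 and Proposition 2.3(ii), the numbers $R_k(\theta)$ are all strictly below $1/(1-\theta^2)$ and converge to it. Apply Theorems 3.1 and 4.1. □

## 6. Conclusions.

For an affine residual with a Lipschitz perturbation of relative size $\theta<1$, the stationary point of the splitting approximation gives the factor $1/(1-\theta^2)$. When the perturbation is piecewise affine and separable over blocks of fixed size $k$, a semidefinite relaxation followed by one Gaussian line search improves this factor. It comes arbitrarily close to the best polynomial-time factor, unless NP = RP. For fixed $\theta$ and $k\to\infty$, the whole available improvement is $(C(\theta)+o(1))\ln k/k$. Unless NP = RP, faster local convergence or a different smoothing therefore cannot give a polynomial-time improvement that is uniform in the block size.

The degree of our running time bound grows with $k$, and we make no claim of practical efficiency. We have not found a closed form for $R_k(\theta)$ at a fixed $k$, or an extension of the algorithm to a nonlinear smooth part.

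## REFERENCES

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.

[2] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.*, 13 (2017). Numbering refers to arXiv:1412.4413.

[3] X. Chen and L. Qi, A parameterized Newton method and a quasi-Newton method for nonsmooth equations, *Comput. Optim. Appl.*, 3 (1994), 157–179.

[4] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[5] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *ACM Trans. Algorithms*, 12 (2016).

[6] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos, An overview of absolute value equations: From theory to solution methods and challenges, arXiv:2404.06319.

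[7] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, 22 (1934), 77–108.

[8] O. L. Mangasarian, Absolute value programming, *Comput. Optim. Appl.*, 36 (2007), 43–53.

[9] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.*, 9 (1998), 141–160.

[11] J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, in *Advances in Neural Information Processing Systems 33*, 2020.

[12] L. Qi, Trust region algorithms for solving nonsmooth equations, *SIAM J. Optim.*, 5 (1995), 219–230.

[13] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in *Proceedings of the 40th ACM Symposium on Theory of Computing*, 2008, 245–254.

[14] Z. Sheng, G. Yuan, Z. Cui, X. Duan and X. Wang, An adaptive trust region algorithm for large-residual nonsmooth least squares problems, *J. Ind. Manag. Optim.*, 14 (2018), 707–718.

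[15] W. Sun, R. J. B. Sampaio and J. Yuan, Quasi-Newton trust region algorithm for non-smooth least squares problems, *Appl. Math. Comput.*, 105 (1999), 183–194.

[16] J. Xie, H. Qi and D. Han, Randomized iterative methods for generalized absolute value equations: Solvability and error bounds, arXiv:2405.04091.

[17] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
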